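\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tf}{\tilde f}
\DeclareMathOperator{\osc}{osc}

\title{Learning Cross-Domain Interactions from Unpaired Labels:\\ A Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression from two domains when training provides samples of $(X_1,Y)$, of $(X_2,Y)$ and of $(X_1,X_2)$, but no labeled pair. Existing theory gives additive predictors, bounds, or identification under parametric or monotonicity restrictions. We show that nonparametric interactions between the domains can generically be learned in full. Let $Y=\psi(X_2)+g(X_1,X_2)+Z$, with $X_2\in[0,1]^M$ and independent noise $Z$ of known law. For almost every main effect $\psi$ of H\"older regularity $H<1$, the three pairwise laws determine $\EE[Y|X_1,X_2]$, simultaneously for all $g$ having more than $M$ integrable derivatives in $x_2$. The threshold is sharp: with fewer than $M$ derivatives, identification fails for every H\"older main effect, even for independent domains. Smoother generic main effects also identify all sufficiently smooth interactions. Under Lipschitz dependence on $x_1$, we give an estimator whose regret decays polynomially for ordinary smooth noise and logarithmically for Gaussian noise.

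\medskip\noindent\emph{Keywords:} multi-domain regression, unpaired labels, partial knowledge, identification, occupation measures, minimum mean squared error.
\end{abstract}

\section{Introduction}

A main reason for combining two sources of data is that the meaning of one may depend on the other. A sentence changes its sense with the expression of the speaker, and the effect of a drug changes with the genotype of the patient. Labels, however, are usually collected for one source at a time. One then holds a labeled set for each domain and many unlabeled pairs, and would like to know whether the interaction between the domains can be learned from them.

Michaeli, Eldar and Sapiro \cite{MES} formulated this problem. They observed that unlimited data of this kind reveal only three pairwise distributions, which in general do not determine the minimum mean squared error (MMSE) estimator $\EE[Y|X_1,X_2]$. They therefore optimized the worst case over all distributions that share given single-domain predictors, a given law of $(X_1,X_2)$ and a given label energy. The solution is additive, of the form $\varphi(X_1)+\psi(X_2)$, so the interaction remains in its error however large the training sets are.

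Much related work accepts this loss. Econometric analyses of data combination describe the set of regressions compatible with the marginals \cite{CM,DGM}. Liang et al.\ \cite{Liang} use the same three data sets to bound the synergy between modalities, and a recent study of scaling laws finds that only paired examples reduce the synergistic part of the loss \cite{MN}. Point identification is known for certain parametric models \cite{ESRT}, and for functions that are monotone in a scalar unobserved variable \cite{Matzkin,RW}. Closest to our work is that of Guo, Wildberger and Sch\"olkopf \cite{GWS}, who noticed that with additive noise the distribution of the residuals carries information about an unobserved covariate. They obtain exact identification when the regression function is affine in that scalar covariate, and a first-order approximation otherwise. We know of no result that recovers a nonparametric interaction without a shape restriction.

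We prove such a result and determine how much smoothness it needs. The idea is that the main effect of the second domain, which its own labeled set reveals, serves as a reference signal. Given $X_1=x_1$, the noiseless label is distributed as the histogram of this reference plus the interaction at $x_1$. For a generic reference, the fine structure of the histogram records how much was added at every location. When the second domain has dimension $M$ and the reference has regularity below one, this identifies every interaction with more than $M$ integrable derivatives. With fewer than $M$ derivatives, no H\"older reference suffices. The first domain may have any dimension, and the two domains may be independent.

Several of our tools have precedents. Making a map injective on a small set by a random perturbation is the principle behind the embedding theorems of \cite{SYC}. Upper bounds on the oscillation of occupation measures of generic paths are central to regularization by noise \cite{CG,GG}. Here we also need lower bounds of the same order, uniformly over a Sobolev ball. Our converse rests on a smooth version of the purification theorem of \cite{DWW}, in the spirit of the smooth Hobby--Rice theorems of \cite{LL,Ruth,FS}. We prove it with a constrained Gaussian walk of the type used by Lovett and Meka \cite{LM}.

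Section~\ref{sec:form} describes the data and the model, and Section~\ref{sec:est} makes the notion of a generic main effect precise. Sections~\ref{sec:smooth} and~\ref{sec:rough} treat the two sides of the threshold. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

The random variables $X_1$, $X_2$ and $Y$ take values in $\RR^{M_1}$, $D=[0,1]^M$ and $\RR$. We write $\|\cdot\|_\beta$ for the norm of the Sobolev--Slobodeckij space $W^{\beta,1}(D)$ of functions with $\beta$ derivatives in $L^1$. The Fourier transform of a measure is $\widehat\mu(t)=\int e^{\ii ty}d\mu(y)$, and $d(\mu,\tilde\mu)$ is the supremum of $\int h\,d(\mu-\tilde\mu)$ over $1$-Lipschitz $h$. The letter $G$ denotes a standard normal variable. Positive constants $c,C$ may change from line to line.

As in \cite{MES}, training provides three independent sets:
\begin{enumerate}
\item $L_1$ draws of $(X_1,Y)$;
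\item $L_2$ draws of $(X_2,Y)$;
\item enough draws of $(X_1,X_2)$ that their law can be regarded as known.
\end{enumerate}
The labels follow the regression model
\[
Y=\rho(X_1,X_2)+Z,
\]
where $Z$ is independent of $(X_1,X_2)$ and has a known law with mean zero. The case $Z=0$ is allowed. Thus $\rho$ is the MMSE estimator. For $\beta>0$, let $\M_\beta$ be the class of functions
\begin{equation}\label{eq:model}
\rho(x_1,x_2)=\psi(x_2)+g(x_1,x_2),\qquad \psi\in L^1(D),\qquad \EE\|g(X_1,\cdot)\|_\beta<\infty .
\end{equation}
We call $\psi$ the main effect and $g$ the interaction. No regularity in $x_1$ is imposed, and any integrable function of $x_1$ can be absorbed in $g$. In particular, $\M_\beta$ contains all additive functions with integrable components.

Throughout, $X_2$ has a conditional density $p(\cdot|x_1)$ that is bounded away from zero and bounded in $C^{\lceil\beta\rceil}(D)$, uniformly in $x_1$. The law of $X_1$ is arbitrary.

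\section{Estimation Theoretic Formulation}\label{sec:est}

\subsection{The Main Effect as a Reference}

As an illustration, let $X_1$ and $X_2$ be independent and uniform on $[0,1]$, and let $\rho=\psi(x_2)+a(x_1-\frac12)(x_2-\frac12)$. Neither single-domain predictor depends on $a$. If $\psi=0$, then $a$ and $-a$ even produce the same three pairwise laws. In general, however,
\[
\EE[\rho^2|X_1=x_1]=\EE[\psi(X_2)^2]+2a(x_1-\tfrac12)\operatorname{Cov}(\psi(X_2),X_2)+\tfrac{1}{12}a^2(x_1-\tfrac12)^2 .
\]
Hence the first labeled set determines $a$ unless $\psi$ lies in a hyperplane. Some main effects must therefore be excluded, but in this example they are exceptional. The question is whether they remain exceptional when the interaction is an arbitrary smooth function.

\subsection{Generic Main Effects}

Let $\D_j$ be the family of dyadic subcubes of $D$ of side $2^{-j}$. Fix a smooth function $0\le b\le1$ that equals one on $[0,1]^M$ and is supported in $(-\frac12,\frac32)^M$. Let $b_Q$ be its translated and scaled copy that equals one on $Q$, so that $b_Q$ is supported inside the concentric double $2Q$. For $H>0$, we use the Gaussian prior
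\begin{equation}\label{eq:prior}
\psi=\psi_0+\sigma V,\qquad V=\sum_{j\ge0}2^{-jH}\sum_{Q\in\D_j}\xi_Q\,b_Q ,
\end{equation}
where the $\xi_Q$ are independent standard normal variables. The amplitude $\sigma>0$ may be arbitrarily small, and $\psi_0$ is any fixed function that belongs to $C^\alpha(D)$ for all $\alpha<\min(H,1)$.

The field $V$ belongs to $C^\alpha$ for all $\alpha<H$. Since $\psi_0$ is arbitrary, a property that holds almost surely under every prior \eqref{eq:prior} holds for almost every element of $\bigcap_{\alpha<H}C^\alpha(D)$, in the sense of prevalence \cite{HSY}. It also holds almost surely under a Mat\'ern prior of smoothness $H$, as we verify in Appendix~\ref{app:id}.

\subsection{Goals}

\begin{definition}
A main effect $\psi$ is \emph{$\beta$-identifying} if, for every $g$ as in \eqref{eq:model}, any $\tilde\rho\in\M_\beta$ that produces the same three pairwise laws as $\rho=\psi+g$ equals $\rho$ almost everywhere.
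\end{definition}

The interaction may be chosen with knowledge of $\psi$, and the main effect of $\tilde\rho$ need not be generic. Our first goal is to determine for which $\beta$ generic main effects are identifying. Our second is to construct, from finite training sets, an estimator $\rho_n$ with small regret
\[
{\rm REG}(\rho_n,\rho)=\EE\big[(\rho_n(X_1,X_2)-\rho(X_1,X_2))^2\big],
\]
where the expectation is over the training sets and an independent test pair. This is the excess MSE relative to the MMSE estimator.

\section{Multi-Domain Regression with Smooth Interactions}\label{sec:smooth}

Set
\[
\beta_*=M\quad\text{if }H<1,\qquad\qquad \beta_*=4HM(4H+4M+1)\quad\text{if }H\ge1 .
\]
The first value is optimal, by Theorem~\ref{thm:converse} below. We make no such claim for the second.

\begin{theorem}[Identification of the MMSE estimator]\label{thm:id}
If $\beta>\beta_*$, then a main effect drawn from \eqref{eq:prior} is almost surely $\beta$-identifying.
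\end{theorem}

Thus all infinitely differentiable interactions on a product of cubes are identified, whatever the smoothness of the prior. For $H<1$, any number of derivatives above $M$ is enough. This is consistent with the optimality of the additive estimator in \cite{MES}, because the uncertainty set used there does not constrain the conditional law of $Y$ given $X_1$ beyond its mean and the total label energy.

Theorem~\ref{thm:id} is deduced in Appendix~\ref{app:id} from the following statement, which is proved in Appendix~\ref{app:stab}. For a probability density $p$ on $D$ and a function $f$ on $D$, let $\mu_f$ be the image of $p(x)\,dx$ under $\psi+f$.

\begin{theorem}[Stable recovery from a histogram]\label{thm:stab}
Let $\beta>\beta_*$, $K\ge1$ and $K^{-1}\le p\le K$, and draw $\psi$ from \eqref{eq:prior}. There are $A,\delta_0>0$, depending on $p$ only through $K$, such that the following holds for each $\delta<\delta_0$ with probability at least $1-\exp(-\delta^{-1/A})$. For all $f,\tf$ with $\|f\|_\beta,\|\tf\|_\beta\le K$,
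\[
\|f-\tf\|_\infty\ge\delta\quad\Longrightarrow\quad d(\mu_f,\mu_{\tf})\ge\delta^A .
\]
\end{theorem}

The value $M$ has a simple explanation. A histogram of resolution $1/T$ has about $T$ bins, while describing $f$ to accuracy $1/T$ takes about $T^{M/\beta}$ bits. The proof shows that a rough reference makes the bins behave like nearly $T$ independent measurements.

\subsection{Other Label Models}

The noise enters the proof of Theorem~\ref{thm:id} in two ways: $\EE[Y|X_1,X_2]=\rho$, and the law of $Y$ given $X_1$ determines the compactly supported law of $\rho(X_1,X_2)$ given $X_1$. The theorem therefore also covers Gaussian noise of \emph{unknown} variance, even one that depends on $X_1$, because a compactly supported law has no nondegenerate Gaussian convolution factor. It covers Poisson labels with mean $\rho\ge0$ as well, since their factorial moments are the moments of $\rho$. Vector labels can be treated one coordinate at a time.

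\subsection{Finite Training Sets}\label{sec:alg}

Suppose now that $X_1\in[0,1]^{M_1}$, that $p(x_2|x_1)$ is Lipschitz in $x_1$ uniformly in $x_2$, that $\EE Z^2<\infty$, and that $L_1=L_2=n$. Let $\mathcal H_K$ consist of the interactions that are $K$-Lipschitz in $x_1$ and satisfy $\|g(x_1,\cdot)\|_\beta\le K$ for all $x_1$. Lowering $\beta$ slightly if needed, we take it to be noninteger. By \eqref{eq:gbar} below, $\bar g=\EE[g|X_2=\cdot\,]$ satisfies $\|\bar g\|_\beta\le K'$ for a known constant $K'$.

The estimator has three stages. First, estimate $\EE[Y|X_2]$ from the second labeled set by averaging over the cells of a grid, and call the result $\psi_n$. Next, estimate $\EE[e^{\ii tY}|X_1=x_1]/\EE e^{\ii tZ}$ from the first labeled set in the same way, and call the result $\phi_n(t|x_1)$. Finally, for a cutoff $\tau$, let $g_n(x_1,\cdot)$ be a measurably chosen minimizer of
\begin{equation}\label{eq:fit}
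\int_{-\tau}^{\tau}\Big|\int_D e^{\ii t(\psi_n(x)+f(x))}p(x|x_1)\,dx-\phi_n(t|x_1)\Big|\,dt
\qquad\text{over }\ \|f\|_\beta\le K+K',
\end{equation}
and put $\rho_n=\psi_n+g_n$.

\begin{theorem}[Vanishing regret without labeled pairs]\label{thm:rate}
Let $\beta>\beta_*$ and draw $\psi$ from \eqref{eq:prior}. If $|\EE e^{\ii tZ}|\ge K^{-1}(1+|t|)^{-K}$ for all $t$, then for suitable grids and cutoffs
\[
\EE_\psi\sup_{g\in\mathcal H_K}{\rm REG}(\rho_n,\psi+g)\le Cn^{-c}.
\]
For Gaussian noise, the same holds with $C(\log n)^{-c}$ on the right.
\end{theorem}

The first case includes noiseless labels and Laplace noise. By comparison, the regret of every additive predictor is at least the squared distance from $\rho$ to the additive functions, for all $n$. The proof is in Appendix~\ref{app:id}.

\section{Multi-Domain Regression with Rough Interactions}\label{sec:rough}

Below the threshold, no choice of H\"older main effect helps.

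\begin{theorem}[Failure of identification]\label{thm:converse}
Let $\psi$ be any H\"older continuous function on $D$, let $0<\beta<M$ and $K>0$, and let $X_2$ be uniform on $D$. There are bounded functions $f,\tf$, differing on a set of positive measure, with $\|f\|_\beta,\|\tf\|_\beta,\|f-\tf\|_\infty\le K$, such that $(\psi+f)(X_2)$ and $(\psi+\tf)(X_2)$ have the same law.

Consequently, if $X_1$ is independent of $X_2$ and $\PP(X_1\in E)=\frac12$ for some set $E$, then $\psi$ is not $\beta$-identifying.
\end{theorem}

To see the consequence, let $g(x_1,\cdot)$ equal $f$ on $E$ and $\tf$ off $E$, and define $\tilde g$ by exchanging $f$ and $\tf$. The two models have the same law of $Y$ given $X_1$ by the first assertion, and the same law of $Y$ given $X_2$ by symmetry. Every estimator then has regret at least $\frac14\|f-\tf\|_{L^2}^2$ under one of them. Taking $X_1$ to be a fair bit shows that Theorem~\ref{thm:rate} also fails for $\beta<M$.

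The reason is that a function with fewer than $M$ derivatives can imitate independent noise, and noise erases the fine structure of a histogram. The next lemma quantifies this imitation. It is proved in Appendix~\ref{app:pur}, and Theorem~\ref{thm:converse} follows from it in Appendix~\ref{app:conv}.

\begin{lemma}[Smooth purification]\label{lem:pur}
For every $A>0$ there is $C=C(A,M)$ with the following property. Let $n\ge4$, and let $\Phi:D\times\RR\to\RR^n$ be continuous and bounded together with $\partial_z\Phi$ and $\partial_z^2\Phi$. Then there is $m\in C^\infty(D)$ such that $\|\tanh m\|_{W^{M,1}}\le Cn(\log n)^C$ and
\[
\Big|\int_D\Phi(x,m(x))\,dx-\int_D\EE\,\Phi(x,G)\,dx\Big|\le n^{-A}\sup|\partial_z\Phi| .
\]
\end{lemma}

\section{Conclusion}

With independent noise of known law, the three training sets of \cite{MES} generically determine the MMSE estimator, interaction included. For main effects of regularity below one, the critical smoothness of the interaction in the scale $W^{\beta,1}$ is exactly the dimension of the reference domain.

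We have not settled the endpoint $\beta=M$, the optimal threshold for $H\ge1$, a converse in the H\"older scale, or the case of a completely unknown noise law. The exponents in Theorem~\ref{thm:rate} are small and not optimized, and we do not claim that \eqref{eq:fit} can be minimized efficiently.

\appendix

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

By rescaling we take $\sigma=1$. Write $\G=\{f:\|f\|_\beta\le K\}$, $\gamma=M/\beta<1$ and $Q^*=2Q\cap D$. By the theorem of Birman and Solomyak \cite{BS}, $\G$ has an $\eta$-net in the supremum norm of log-cardinality at most $C\eta^{-\gamma}$.

\subsection{Preliminaries}

Until Section~\ref{app:Hlarge} we assume $H<1$, and we lower $\beta$ so that $M<\beta<M+1$. Then $\G$ is bounded in $C^{\beta-M}$. Rescaling the embedding $W^{M,1}\subset C^0$ and the Poincar\'e inequality gives $\osc_{Q^*}f\le C\sum_{k=1}^M2^{j(M-k)}\int_{Q^*}|\nabla^kf|$ for $Q\in\D_j$. Hence
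\begin{equation}\label{eq:osc}
\sum_{Q\in\D_j}\osc_{Q^*}f\le C2^{j(M-1)},\qquad f\in\G .
\end{equation}

Put $\Lambda=M/H>1$ and fix $\kappa\in(0,1)$ with $\gamma(1+\kappa)<1$. Then fix $\eps>0$ small in terms of $M,H,\beta$. In exponents, the constant in $O(\eps)$ depends only on $M,H,\beta$. Let $T$ be a large power of two. We call an event \emph{overwhelming} if its complement has probability at most $\exp(-T^c)$ for some $c>0$ and all large $T$.

The event
\[
\Omega_T=\{|\xi_Q|\le(1+j)T^{\eps/4}\ \text{for all }j\ge0,\ Q\in\D_j\}
\]
is overwhelming. On it, $\|\psi\|_{C^\alpha}\le C_\alpha T^{\eps/4}$ for each $\alpha<\min(H,1)$, and this remains true if terms of \eqref{eq:prior} are deleted or change sign.

Let $\theta$ be a compactly supported $C^1$ orthonormal wavelet with $r\ge(\Lambda+2)/\eps$ vanishing moments \cite{Daub}. Choose an integer $q$ and a closed interval $I$ of length $1/q$ such that $|\theta'|\ge c$ on the concentric interval $3I$. Define the vector $S(f)$ by
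\[
S_k(f)=\int\theta(Ty-k)\,d\mu_f(y),\qquad k\in q^{-1}\mathbb Z,\quad |k|\le T^{1+\eps}.
\]
On $\Omega_T$, the integrals with larger $|k|$ vanish. For any choice of signs, $\Theta(y)=\sum_k\pm\theta(Ty-k)$ is bounded by $C$ and is $CT$-Lipschitz. In particular,
\begin{equation}\label{eq:SW}
\|S(f)-S(\tf)\|_{\ell^1}\le CT\,d(\mu_f,\mu_{\tf}).
\end{equation}
Finally, let $\eta=T^{-1-\kappa}$, let $\N\subset\G$ be an $\eta$-net with $\log|\N|\le CT^{\gamma(1+\kappa)}$, and set $\Sigma=T^{-(\Lambda-1)/2}$.

\subsection{Upper Bounds}

\begin{lemma}\label{lem:upper}
With overwhelming probability, all $f\in\G$ and $f_0\in\N$ with $\|f-f_0\|_\infty\le\eta$ satisfy
\[
\|S(f)\|_{\ell^1}\le T^{O(\eps)}\Sigma,\qquad \|S(f)-S(f_0)\|_{\ell^1}\le T^{-\kappa+O(\eps)}\Sigma .
\]
\end{lemma}

\begin{proof}
Choose $j$ with $2^{-jH}\asymp T^{-1+\eps}$, put $J=2^{jM}\asymp T^{\Lambda(1-\eps)}$, and condition on the coefficients of levels below $j$. Fix the signs in $\Theta$.

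By the vanishing moments, $\Theta$ is $T^{-r}$ times the $r$th derivative of a function bounded by $C$. Each $\psi(x)$ is conditionally Gaussian with standard deviation at least $2^{-jH}$. Integrating by parts $r$ times shows that the conditional mean of $\int\Theta\,d\mu_f$ is $O(T^{-r\eps})=O(T^{-\Lambda-2})$, uniformly in $f$. This is negligible for both bounds.

Let $\Xi_f$ be $\int\Theta\,d\mu_f=\sum_{Q\in\D_j}\int_Q\Theta(\psi+f)p$ minus its conditional mean. Conditionally, the term of $Q$ depends only on coefficients of cubes contained in $3Q$. The terms therefore split into $3^M$ classes, each consisting of independent variables. Each term is at most $C/J$ in absolute value, and changes by at most $CT\|f-\tf\|_\infty/J$ when $f$ is replaced by $\tf$. By Hoeffding's inequality, $\Xi_f$ and $\Xi_f-\Xi_{\tf}$ have subgaussian norms at most $CJ^{-1/2}$ and $CTJ^{-1/2}\|f-\tf\|_\infty$.

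Put $v=T^{1/2+\eps}$. The tail form of Dudley's inequality \cite[Theorem 8.1.6]{Ver} gives, for each $f_0$ and with probability at least $1-4e^{-v^2}$,
\[
|\Xi_{f_0}|\le CJ^{-1/2}v,\qquad
\sup_{\|f-f_0\|_\infty\le\eta}|\Xi_f-\Xi_{f_0}|\le CTJ^{-1/2}\Big(\int_0^{2\eta}u^{-\gamma/2}du+\eta v\Big)\le CT\eta J^{-1/2}v .
\]
The last step uses $\eta^{-\gamma}\le T$. Now $J^{-1/2}v=T^{O(\eps)}\Sigma$ and $T\eta=T^{-\kappa}$. A union bound over $\N$ and over the $\exp(O(T^{1+\eps}))$ choices of signs finishes the proof.
\end{proof}

\begin{lemma}\label{lem:spread}
Fix $a>0$. With overwhelming probability, every $f\in\G$ and every Borel set $E\subset\RR$ satisfy
$\mu_f(E)\le CT^a|E|+CT^{-a(\Lambda-1)/4}$.
\end{lemma}

\begin{proof}
Let $T_0\asymp T^a$ be a power of two. With overwhelming probability, $\Omega_{T'}$ and the conclusion of Lemma~\ref{lem:upper} hold at every power of two $T'\ge T_0$. Expand $\mu_f$ in wavelets, starting from resolution $1/T_0$. The expansion converges weakly. Its coarse part has a density bounded by $CT_0$. Its part at resolution $1/T'$ is $\sum_{k\in\mathbb Z}S_k(f)\,T'\theta(T'y-k)$, with $S$ computed at $T'$. For small $\eps$, this has $L^1$ norm at most $C(T')^{-(\Lambda-1)/4}$. Sum over $T'$.
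\end{proof}

\subsection{Separation of Net Points}\label{app:sep}

Fix $f,\tf\in\N$ with $\|f-\tf\|_\infty\ge T^{-\eps}/2$. We will find many coordinates of $S(f)-S(\tf)$ that are conditionally independent.

\emph{Localization.} Put $\alpha_0=\min(H/2,\beta-M)$. Let $B$ be a dyadic cube of side $\asymp T^{-2\eps/\alpha_0}$ containing a maximizer of $|f-\tf|$, so that $|B|=T^{-O(\eps)}$. On $\Omega_T$, the oscillations of $\psi$, $f$ and $\tf$ on $B^*$ are $o(T^{-\eps})$. Thus
\begin{equation}\label{eq:far}
|(\psi+f)(x)-(\psi+\tf)(x')|\ge T^{-\eps}/4,\qquad x,x'\in B^* .
\end{equation}

Now choose $j$ with $2^{-jH}\asymp T^{-1-2\eps}$, and put $J=2^{jM}\asymp T^{\Lambda(1+2\eps)}$. Let $\psi^\circ$ be $\psi$ with level $j$ deleted. Let $\mathcal F$ be generated by the coefficients outside level $j$ and the absolute values of those in level $j$. Then $\Omega_T\in\mathcal F$, and given $\mathcal F$ the signs of level $j$ are independent and fair. On $\Omega_T$, taking $\alpha=H(1+\eps)/(1+2\eps)$,
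\begin{equation}\label{eq:flat}
\|\psi-\psi^\circ\|_\infty=o(1/T),\qquad \max_{Q\in\D_j}\osc_{Q^*}\psi^\circ=o(1/T).
\end{equation}

\emph{Selection of cubes.} Call $Q\in\D_j$ usable if $Q\subset B$, $|\xi_Q|\ge\frac12$ and $\osc_{Q^*}f\le T^{-1-\eps}$. Since $\PP(|G|\ge\frac12)>0.61$, with overwhelming probability the second condition holds for at least half of the cubes in every possible $B$. By \eqref{eq:osc}, the cubes that violate the third condition have total volume at most $CT^{1-1/H}=o(|B|)$.

To a usable cube with center $x_Q$, assign the least $k(Q)\in q^{-1}\mathbb Z$ such that $T(\psi^\circ+f)(x_Q)-k(Q)\in I$. By \eqref{eq:flat}, whatever the signs of level $j$,
\begin{equation}\label{eq:mono}
T(\psi+f)(x)-k(Q)\in3I,\qquad x\in Q^* .
\end{equation}
Fix an integer $q'$ larger than the diameter of the support of $\theta$. Classify the usable cubes by the parity of their position in each coordinate and by $k(Q)$ modulo $q'$, and retain a largest class. The retained cubes have total volume at least $c|B|$, and their bumps have disjoint supports.

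Let $\K$ be the set of $k$ for which the retained cubes with $k(Q)=k$ have total volume at least $|B|T^{-1-2\eps}$. This set is $\mathcal F$-measurable. There are $O(T^{1+\eps})$ indices, so those outside $\K$ account for volume $o(|B|)$. By \eqref{eq:mono}, $\mu_f$ therefore gives mass at least $c|B|$ to a set of length at most $C|\K|/T$. Apply Lemma~\ref{lem:spread}, with $a=O(\eps)$ chosen so that its last term is $o(|B|)$. This gives
\begin{equation}\label{eq:many}
|\K|\ge T^{1-C_1\eps},
\end{equation}
where $C_1$ depends only on $M,H,\beta$. The overwhelming event on which we derived \eqref{eq:many} is the same for all pairs $f,\tf$.

\emph{Anticoncentration.} Condition on $\mathcal F$, on the $\mathcal F$-measurable event where $\Omega_T$ and \eqref{eq:many} hold. Condition also on all signs except those of the retained cubes with $k(Q)\in\K$. By \eqref{eq:far}, the remaining signs do not affect $S_k(\tf)$ for $k\in\K$. By \eqref{eq:mono} and the choice of $q'$, the sign of $Q$ affects $S_k(f)$, $k\in\K$, only if $k=k(Q)$. As the bumps have disjoint supports,
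\begin{equation}\label{eq:sum}
S_k(f)-S_k(\tf)=c_k+\sum_{Q:\,k(Q)=k}\operatorname{sign}(\xi_Q)\,d_Q,\qquad k\in\K,
\end{equation}
where $c_k$ and $d_Q$ are fixed by the conditioning. Since $|\theta'|\ge c$ on $3I$, $b_Q\ge0$, and $b_Q=1$ on $Q$, we have
\[
|d_Q|\ge d_0:=cT2^{-jH}/J .
\]

The sums in \eqref{eq:sum} are independent, and each has at least $n_0=J|B|T^{-1-2\eps}$ terms, where $n_0\to\infty$. By the Littlewood--Offord--Erd\H{o}s inequality \cite{Erdos}, such a sum falls in a given interval of length $d_0$ with probability at most $n_0^{-1/2}$. Hence each coordinate in \eqref{eq:sum} has absolute value below
\[
t_0=d_0\sqrt{n_0}/50=T^{-1-O(\eps)}\Sigma
\]
with probability at most $1/16$. The probability that this happens for half or more of the $k\in\K$ is at most $2^{|\K|}16^{-|\K|/2}=2^{-|\K|}$. Otherwise,
\begin{equation}\label{eq:lower}
\|S(f)-S(\tf)\|_{\ell^1}\ge t_0|\K|/2\ge T^{-O(\eps)}\Sigma .
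\end{equation}

\emph{Conclusion.} For small $\eps$ we have $1-C_1\eps>\gamma(1+\kappa)$. A union bound shows that, with overwhelming probability, \eqref{eq:lower} holds for all pairs of net points at distance at least $T^{-\eps}/2$. For small $\eps$, the error $T^{-\kappa+O(\eps)}\Sigma$ in Lemma~\ref{lem:upper} is negligible compared with \eqref{eq:lower}. Using \eqref{eq:SW}, we obtain $d(\mu_f,\mu_{\tf})\ge T^{-\Lambda-1}$ for all $f,\tf\in\G$ with $\|f-\tf\|_\infty\ge T^{-\eps}$. The theorem for $H<1$ follows by taking $T$ to be the least power of two with $T^{-\eps}\le\delta$.

\subsection{The Case $H\ge1$}\label{app:Hlarge}

Here $\G$ is bounded in $C^1$. Keep $\Omega_T$, $\theta$ and $S$, and use a net of accuracy $\eta=T^{-4H-4M-1}$. For a pair of net points as in Section~\ref{app:sep}, define $B$ with $\alpha_0=\frac12$, and choose $j$ with $2^{-j}\asymp T^{-4}$. On $\Omega_T$, the estimates \eqref{eq:far}--\eqref{eq:mono} hold for all level-$j$ cubes in $B$, and $d_0\asymp T^{1-4H-4M}$. We replace the selection of cubes by the following one.

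Choose $j_1$ with $2^{-j_1H}\asymp T^{-1/2}$. For small $\eps$, the cube $B$ contains $n=\lceil T^{1/(4H)}\rceil$ cubes of level $j_1$ whose bumps have disjoint supports. Fix a level-$j$ cube $Q$ in each of them. Given all coefficients other than those of these $2n$ cubes, the values $(\psi^\circ+f)(x_Q)$ are independent Gaussians with standard deviation $\asymp T^{-1/2}$, and are independent of the $\xi_Q$. Go through the cubes $Q$ in order, and retain $Q$ if $|\xi_Q|\ge\frac12$ and $k(Q)$ is at distance at least $q'$ from all earlier indices. Given the past, this has probability at least $0.61-CnT^{-1/2}\ge0.6$. So at least $n/2$ cubes are retained, except with probability $e^{-cn}$.

This selection is $\mathcal F$-measurable, and on $\Omega_T$ the identity \eqref{eq:sum} holds with one term in each sum. For at least one of its two signs, each coordinate has absolute value at least $d_0$. Hence
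\[
\PP\big(\Omega_T\cap\{\|S(f)-S(\tf)\|_{\ell^1}<d_0\}\big)\le e^{-cn}+2^{-n/2}.
\]
The condition $\beta>\beta_*$ gives $\eta^{-\gamma}=o(n)$, so the union bound over pairs applies. By \eqref{eq:SW}, passing from $\G$ to the net changes $S$ by at most $CT\eta=o(d_0)$. We conclude as before, with $d(\mu_f,\mu_{\tf})\ge cd_0/T$. \qed

\section{Proof of Theorems~\ref{thm:id} and~\ref{thm:rate}}\label{app:id}

We may assume that $\beta$ is not an integer, so that closed balls of $W^{\beta,1}$ are compact in $C(D)$. Multiplication by a $C^{\lceil\beta\rceil}$ function is bounded on $W^{\beta,1}$. Therefore
\begin{equation}\label{eq:gbar}
\bar g:=\EE[g|X_2=\cdot\,]=\frac{\EE[g(X_1,\cdot)\,p(\cdot|X_1)]}{\EE[p(\cdot|X_1)]}
\qquad\text{satisfies}\qquad\|\bar g\|_\beta\le C\,\EE\|g(X_1,\cdot)\|_\beta .
\end{equation}

\emph{Identification.} For a fixed density $p$, apply Theorem~\ref{thm:stab} and the Borel--Cantelli lemma along $\delta=2^{-l}$, for all large integers $K$. This shows that $f\mapsto\mu_f$ is almost surely injective on $W^{\beta,1}$. By compactness of the balls, the pairs $(\psi,p)\in C(D)^2$ for which injectivity fails form a countable union of closed sets. Fubini's theorem now shows that, for almost every $\psi$, injectivity holds with $p=p(\cdot|x_1)$ for almost every $x_1$. Fix such a $\psi$.

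Suppose that $\rho=\psi+g$ and $\tilde\rho=\tilde\psi+\tilde g$ produce the same pairwise laws. Comparing $\EE[Y|X_2]$ gives $\tilde\psi-\psi=\EE[g-\tilde g|X_2=\cdot\,]$, which belongs to $W^{\beta,1}$ by \eqref{eq:gbar}. Moving this difference into $\tilde g$, we may assume that $\tilde\psi=\psi$. Comparing the laws of $Y$ given $X_1=x_1$ then gives, for almost every $x_1$,
\[
\widehat\mu_{g(x_1,\cdot)}(t)\,\EE e^{\ii tZ}=\widehat\mu_{\tilde g(x_1,\cdot)}(t)\,\EE e^{\ii tZ},\qquad t\in\RR .
\]
The noise factor is nonzero near $t=0$. The two measures have compact support, so their Fourier transforms are entire and must coincide. Injectivity gives $g(x_1,\cdot)=\tilde g(x_1,\cdot)$, which proves Theorem~\ref{thm:id}.

\emph{Rates.} Fix a small $\alpha>0$ and put $R=C+\|\psi\|_{C^\alpha}$, which has moments of all orders. Condition on $\psi$. For inputs with any law on $[0,1]^k$, a regression function of $C^\alpha$ norm at most $R$, and conditional variance at most $v$, averaging over cells of side $h$ has mean squared error at most $C(v+R^2)/(nh^k)+CR^2h^{2\alpha}$. (This is \cite[Theorem 4.3]{GKKW} when $\alpha=1$, and only the bias term depends on $\alpha$.) The function $\phi(t|x_1)=\widehat\mu_{g(x_1,\cdot)}(t)$ is $C(1+|t|)$-Lipschitz in $x_1$. Thus, uniformly in $g\in\mathcal H_K$,
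\begin{equation}\label{eq:first}
\EE\|\psi_n-\psi-\bar g\|_{L^2}^2\le CR^2n^{-c},\qquad
\EE|\phi_n(t|X_1)-\phi(t|X_1)|\le\frac{C(1+|t|)\,n^{-c}}{|\EE e^{\ii tZ}|}.
\end{equation}

Put $f=g(x_1,\cdot)$ and $\tf=\bar g+g_n(x_1,\cdot)$. Both lie in a fixed ball of $W^{\beta,1}$. Since $f-\bar g$ is feasible in \eqref{eq:fit}, the triangle inequality gives
\[
\int_{-\tau}^\tau|\widehat\mu_f-\widehat\mu_{\tf}|\,dt\le2\int_{-\tau}^\tau|\phi_n-\phi|\,dt+C\tau^2\|\psi_n-\psi-\bar g\|_{L^1}.
\]
Both measures are supported in $[-R,R]$. A $1$-Lipschitz function on this interval that vanishes at zero extends to a $1$-Lipschitz function on $\RR$ with $L^1$ norm $O(R^2)$. Convolve the extension with a probability density whose Fourier transform is supported in $[-\tau,\tau]$ and whose first absolute moment is $O(1/\tau)$. This yields
\[
d(\mu_f,\mu_{\tf})\le\frac C\tau+CR^2\int_{-\tau}^\tau|\widehat\mu_f-\widehat\mu_{\tf}|\,dt .
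\]
Averaging over $X_1$ and the training sets, we get $\EE\,d(\mu_f,\mu_{\tf})\le CR^3\eps_n$. In the first noise case, $\tau$ is a small power of $n$ and $\eps_n=n^{-c}$. In the Gaussian case, $\tau=c\sqrt{\log n}$ and $\eps_n=(\log n)^{-1/2}$.

Let $\mathcal E(x_1)$ be the exceptional event of Theorem~\ref{thm:stab} for $p(\cdot|x_1)$ and the fixed ball above. It does not depend on $g$, and
\[
\|f-\tf\|_\infty^2\le\delta^2+C\,\mathbf 1_{\mathcal E(x_1)}+C\delta^{-A}d(\mu_f,\mu_{\tf}).
\]
Take $\delta=\eps_n^{1/(A+2)}$. Since $\rho_n-\rho=(\psi_n-\psi-\bar g)+(\tf-f)$, Theorem~\ref{thm:rate} follows from \eqref{eq:first} on taking the supremum over $g$ and averaging over $\psi$. \qed

\emph{Mat\'ern priors.} Consider a centered stationary Gaussian field with spectral density $\asymp(1+|\omega|)^{-2H-M}$. For a finitely supported signed measure $\nu$, periodization, Parseval's identity and the Cauchy--Schwarz inequality give
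\[
\sum_{Q\in\D_j}\Big(\int b_Q\,d\nu\Big)^2\le C2^{-jM}\int|\widehat\nu(\omega)|^2\,|\widehat b(2^{-j}\omega)|\,d\omega .
\]
Summing with weights $2^{-2jH}$ shows that $\operatorname{Var}\int V d\nu\le C\int|\widehat\nu|^2(1+|\omega|)^{-2H-M}d\omega$. For small $\sigma$, the field therefore has the law of $\psi_0+\sigma V$ with an independent Gaussian field $\psi_0$. The increments of $\psi_0$ have variance no larger than those of the field, so Kolmogorov's criterion gives the regularity required in \eqref{eq:prior}. It remains to condition on $\psi_0$.

\section{Proof of Lemma~\ref{lem:pur}}\label{app:pur}

For smooth functions $m$ and $0\le s\le1$ on $D$, let
\[
\Psi(m,s)=\int_D\EE\,\Phi(x,m(x)+s(x)G)\,dx .
\]
Starting from $(m,s)=(0,1)$, we run a random process that drives $s$ nearly to zero while keeping $\Psi$ nearly constant. Fix $\tau=4(A+1)\log n$ and a small step size $\delta\le\frac12$.

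\emph{One step.} Let $\mathcal Q\subset\D_j$ be a family whose bumps have disjoint supports. Let $\Pi$ be the orthogonal projection of $\RR^{\mathcal Q}$ onto the kernel of
\[
\zeta\mapsto\sum_{Q\in\mathcal Q}\zeta_Q\int_D s\,b_Q\,\EE\,\partial_z\Phi(x,m+sG)\,dx\ \in\RR^n .
\]
Then $\sum_Q(1-\Pi_{QQ})\le n$. Draw $\zeta\sim N(0,\Pi)$ and set
\[
m^+=m+\delta s\sum_Q\zeta_Qb_Q,\qquad s^+=s\Big(1-\delta^2\sum_Q\Pi_{QQ}b_Q^2\Big)^{1/2}.
\]
At each $x$, the conditional law of $m^++s^+G$ is $N(m,s^2)$, so $\Psi$ is a martingale. By the choice of $\Pi$, the first-order term in $\Psi(m^+,s)-\Psi(m,s)$ vanishes. Also $|s^+-s|\le\delta^2$. The increment of $\Psi$ is therefore $O(\delta^2(1+|\zeta|^2))$, with a constant independent of $\delta$.

\emph{One phase.} A phase consists of $\lceil\tau/\delta^2\rceil$ steps with the same family $\mathcal Q$. Say that $Q$ fails if the average of $\Pi_{QQ}$ over the phase is below $\frac12$. At most $2n$ cubes fail. On each of the other cubes, $s\le e^{-\tau/4}=n^{-A-1}$ at the end of the phase.

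\emph{Generations.} Put $\mathcal U_0=\{D\}$. In generation $j$, split $\mathcal U_j\subset\D_j$ into $2^M$ parity classes and run one phase for each. Let $\mathcal U_{j+1}$ consist of the children of the cubes that failed. Then $|\mathcal U_j|\le2\cdot4^Mn$ for all $j$. After a deterministic number $O(\log n)$ of generations, the remaining cubes have volume at most $n^{-A-1}$, and we stop. At that time $\int s\le2n^{-A-1}$, so
\[
|\Psi(m,0)-\Psi(m,s)|\le\tfrac12n^{-A}\sup|\partial_z\Phi| .
\]
For fixed $n$ and $\Phi$, there are $O(\delta^{-2})$ martingale increments, each with second moment $O(\delta^4)$. Hence $\EE|\Psi(m,s)-\Psi(0,1)|^2=O(\delta^2)$. For small $\delta$, the integral bound of the lemma therefore holds with probability at least $\frac34$.

\emph{Derivatives.} From here on, constants depend only on $A$ and $M$. Let $1\le k\le M$. A step of generation $j'$ changes $\nabla^k\log s$ by at most $C\delta^22^{j'k}$. Throughout generation $j$ we thus have $|\nabla^k\log s|\le C\tau2^{jk}$. As $s\le1$, it follows that $|\nabla^k(sb_Q)|\le C\tau^k2^{jk}$ for $Q\in\D_j$.

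Let $m_j$ be the change in $m$ during generation $j$. Each component of $\nabla^km_j(x)$ is a sum of at most $C\tau/\delta^2$ conditionally centered Gaussian variables, each with conditional variance at most $C\delta^2\tau^{2k}2^{2jk}$. Given the preceding generations, its subgaussian norm is thus at most $C\tau^{k+1/2}2^{jk}$. It vanishes outside the doubles of the cubes in $\mathcal U_j$. That set is determined by the preceding generations and has volume at most $Cn2^{-jM}$. Consequently
\[
\EE\int_D|\nabla^km_j|^{M/k}\le Cn\tau^C .
\]
Summing over the generations by Minkowski's inequality gives $\EE\int|\nabla^km|^{M/k}\le Cn(\log n)^C$. By the chain rule and Young's inequality, every derivative of $\tanh m$ of order at most $M$ is bounded by $C(1+\sum_{k=1}^M|\nabla^km|^{M/k})$. Markov's inequality gives the Sobolev bound with probability at least $\frac34$. Some realization satisfies both bounds. \qed

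\section{Proof of Theorem~\ref{thm:converse}}\label{app:conv}

We may assume that $M-1<\beta<M$. Let $\psi\in C^\alpha$ with $0<\alpha\le1$, and fix
\[
\beta/M<\lambda_0<\lambda<1,\qquad A=4M(M+3)/\alpha,\qquad R=\|\psi\|_\infty+2 .
\]
We use the Gagliardo--Nirenberg inequality \cite{BM}
\begin{equation}\label{eq:GN}
\|h\|_\beta\le C\|h\|_{L^1}^{1-\beta/M}\|h\|_{W^{M,1}}^{\beta/M}.
\end{equation}

\subsection{Purification of Fourier Transforms}

Let $v$ and $a$ be continuous functions on $D$ with $|v|+|a|\le R$. We claim that, for large $T$, there is a smooth $m$ with $\|\tanh m\|_{W^{M,1}}\le T(\log T)^C$ such that
\begin{align}
\Big|\int e^{\ii t(v\pm a\tanh m)}dx-\int\EE\,e^{\ii t(v+a\tanh G)}dx\Big|&\le T^{-A-1}\qquad\text{for }|t|\le2T,\label{eq:four}\\
\Big|\int a^2\tanh^2m\,dx-\EE[\tanh^2G]\int a^2dx\Big|&\le T^{-A-1}.\label{eq:energy}
\end{align}
Indeed, let $P_k$ be the Chebyshev polynomials. On $[-R,R]$, the Jacobi--Anger expansion gives $e^{\ii ty}=\sum_kc_k(t)P_k(y/R)$, where $|c_k(t)|\le2\min(1,(RT)^k/k!)$ for $|t|\le2T$. The terms with $k>N=\lceil6RT\rceil$ sum to $O(2^{-N})$. Apply Lemma~\ref{lem:pur}, with exponent $A+6$, to the $n=2N+3$ functions $P_k((v\pm a\tanh z)/R)$, $0\le k\le N$, and $a^2\tanh^2z$. Here $\sup|\partial_z\Phi|\le Cn^3$. Since $G$ is symmetric, the claim follows.

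\subsection{The Iteration}

Put $T_l=2^l$, $R_l=R-1/l$ and $U_l=\{x\in D:x^{(1)}\le1-1/l\}$, where $x^{(1)}$ is the first coordinate. Let $0\le\chi_l\le1$ be a smooth cutoff that equals one on $U_l$, vanishes beyond the middle of the slab $U_{l+1}\setminus U_l$, and has $\|\chi_l\|_{C^M}\le l^C$. For all $l\ge l_0$, with $l_0$ large, we construct smooth $f_l,\tf_l$ such that:
\begin{enumerate}
\item[(a)] $f_l$ and $\tf_l$ vanish outside $U_l$;
\item[(b)] $|\psi+f_l|\le R_l$ and $|\psi+\tf_l|\le R_l$;
\item[(c)] $\Delta_l=\mu_{f_l}-\mu_{\tf_l}$, defined with $p=1$, satisfies $|\widehat\Delta_l(t)|\le T_l^{-A}$ for $|t|\le T_l$.
\end{enumerate}
All constants below are independent of $l$ and $l_0$.

\emph{Initialization.} Apply the claim with $T=T_{l_0}$, $v=\psi$ and $a=T^{-\lambda_0}\chi_{l_0-1}$. Set $f_{l_0}=-\tf_{l_0}=a\tanh m$. Then (a)--(c) hold, and \eqref{eq:GN} and \eqref{eq:energy} give
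\begin{equation}\label{eq:start}
\|f_{l_0}\|_\beta\le l_0^CT_{l_0}^{\beta/M-\lambda_0},\qquad \|f_{l_0}-\tf_{l_0}\|_{L^2}\ge cT_{l_0}^{-\lambda_0}.
\end{equation}

\emph{Imitating noise.} Given $f_l,\tf_l$, write $T=T_l$, $\eta=T^{-\lambda}$ and $a=\eta\chi_l$. Apply the claim with $v=\psi+f_l$ and with $v=\psi+\tf_l$, and call the resulting functions $a\tanh m$ respectively $h$ and $\tilde h$. By \eqref{eq:GN},
\begin{equation}\label{eq:hnorm}
\|h\|_\beta+\|\tilde h\|_\beta\le l^CT^{\beta/M-\lambda}.
\end{equation}
Let $\Delta^*$ be the convolution of $\Delta_l$ with the law of $\eta\tanh G$. Since $f_l=\tf_l$ wherever $\chi_l\ne1$, \eqref{eq:four} gives
\begin{equation}\label{eq:mid}
\widehat\mu_{f_l+h}(t)-\widehat\mu_{\tf_l+\tilde h}(t)=\widehat{\Delta^*}(t)+O(T^{-A-1}),\qquad|t|\le2T .
\end{equation}
The density of $\tanh G$, extended by zero, is smooth on $\RR$. Hence $|\widehat{\Delta^*}(t)|\le C_k(\eta|t|)^{-k}$ for every $k$, while $|\widehat{\Delta^*}(t)|\le T^{-A}$ for $|t|\le T$ by (c). The function $F(y)=\Delta^*((-\infty,y])$ is supported in $|y|\le R_l+\eta$, because $\Delta^*$ has total mass zero. Since $\eta T=T^{1-\lambda}$, Fourier inversion and integration by parts give
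\begin{equation}\label{eq:F}
\|F\|_{C^M}\le CT^{M-A},\qquad \ii t\int e^{\ii ty}F(y)\,dy=-\widehat{\Delta^*}(t).
\end{equation}

\emph{Removing the remainder.} We cancel $\Delta^*$ on a very small box. Let $x_0$ be the center of the outer half of the slab $U_{l+1}\setminus U_l$, and let $r=T^{-A/(2M)}$. Use coordinates $x=x_0+r(y,z)$, with $y\in\RR$ and $z\in\RR^{M-1}$. The box $|y|\le R$, $|z|_\infty\le2$ lies in that half of the slab, where $f_l,\tf_l,h,\tilde h$ all vanish.

Choose a smooth cutoff $0\le\vartheta(y,z)\le1$ that equals one for $|y|\le R_l+\eta$, $|z|_\infty\le1$, is supported in $|y|\le(R_l+R_{l+1})/2$, $|z|_\infty\le2$, and has $C^M$ norm at most $l^C$. Fix a smooth probability density $\pi$ supported in $|z|_\infty\le1$. (For $M=1$, omit $z$ and take $\pi=1$.) Define
\[
u=(y-\psi(x_0))\,\vartheta(y,z),\qquad w=r^{-M}F(y)\,\pi(z),
\]
\[
f_{l+1}=f_l+h+u+w,\qquad \tf_{l+1}=\tf_l+\tilde h+u .
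\]
By \eqref{eq:F}, $\|w\|_\infty\le CT^{M-A/2}$ and $\|w\|_{L^1}\le CT^{M-A}$.

Property (a) is clear. Off the box, (b) follows from $R_l+\eta\le R_{l+1}$. On the box, $\psi(x_0)+u$ is a convex combination of $\psi(x_0)$ and $y$, of absolute value at most $(R_l+R_{l+1})/2$. The remaining terms $\psi-\psi(x_0)$ and $w$ are exponentially small in $l$, so (b) holds there too.

On the support of $w$ we have $\psi+u=y+O(r^\alpha)$. For $|t|\le2T$, the modification on the box therefore adds to the left side of \eqref{eq:mid} the quantity
\[
\int e^{\ii t(\psi+u)}(e^{\ii tw}-1)\,dx=\ii t\int e^{\ii ty}F(y)\,dy+O\big(T^2\|w\|_{L^1}(\|w\|_\infty+r^\alpha)\big).
\]
The main term is $-\widehat{\Delta^*}(t)$. Our choice of $A$ gives $\|w\|_\infty+r^\alpha\le CT^{-M-3}$, so the error is $O(T^{-A-1})$. Hence $|\widehat\Delta_{l+1}(t)|\le CT^{-A-1}\le(2T)^{-A}$ for $|t|\le2T$, which is (c).

\subsection{Passage to the Limit}

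In the coordinates $(y,z)$, the functions $u$ and $w$ have $C^M$ norms at most $l^C$. On $D$, their $W^{M,1}$ norms are thus at most $l^C$, and their $L^1$ norms are at most $Cr^M$. By \eqref{eq:GN}, $\|u\|_\beta+\|w\|_\beta\le l^Cr^{M-\beta}$. Together with \eqref{eq:start} and \eqref{eq:hnorm}, this shows that $f_l$ and $\tf_l$ converge in $W^{\beta,1}$ to functions $f$ and $\tf$ whose norms tend to zero as $l_0\to\infty$. They are bounded, by (b).

The term $u$ is common to both sequences. Hence $f-\tf$ differs from $f_{l_0}-\tf_{l_0}$ by $O(T_{l_0}^{-\lambda})$ in the supremum norm. Since $\lambda>\lambda_0$, \eqref{eq:start} shows that $f\ne\tf$ in $L^2$ for large $l_0$, while $\|f-\tf\|_\infty\le CT_{l_0}^{-\lambda_0}\le K$. Finally, convergence in $L^1$ and (c) give $\widehat\mu_f(t)=\widehat\mu_{\tf}(t)$ for every $t$. \qed

\end{document}
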